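# Cathoristic logic by filters

Claude

*Autonomous unpublished manuscript*

### A short completeness proof, with a repair for finite sets of actions

**Abstract.** Cathoristic logic, due to Evans and Berger, is a negation-free modal logic in which sentences can exclude one another. We give a short proof that its rules are sound and complete. Completeness takes one canonical transition system and one induction on formulae, with no merging of models and no characteristic formulae. For infinitely many actions we use exactly the original rules. For finitely many actions those rules are incomplete, and we show that one further axiom repairs them. We also give short proofs of compactness, the characterisation of elementary equivalence, the decision procedure, and Brandom's incompatibility property.

## 1 Introduction

A coin that has landed heads has not landed tails. One can recognise the conflict between the two reports without having a word for "not". The cathoristic logic of Evans and Berger [5] expresses such conflicts with an operator $!A$, called *tantum*, which permits only the alternatives in the finite set $A$. For instance,

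$$\langle coin\rangle(\langle heads\rangle\top\land{!}\{heads\})\qquad\text{and}\qquad\langle coin\rangle\langle tails\rangle\top$$

cannot both be true.

Our subject is the theorem that the rules of this logic derive exactly its valid entailments [5, Theorem 5]. The proof in [5], which is the only one we know, computes a simplest model of the premise and turns that model back into a formula. It then shows that the rules can reproduce the computation. Conjunction is the expensive case, since two trees have to be merged and the merge has to be matched by a derivation.

### 1.1 Sets of formulae as states

None of this computation is needed. Take as a state any consistent, deductively closed set $F$ of formulae. Such a set already says how it should behave:

- Its $a$-successor is $\{\phi\mid\langle a\rangle\phi\in F\}$, when this set is non-empty.
- It permits the actions allowed by every tantum it contains.

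The rules are just what is required for these clauses to define a model in which each state satisfies precisely its own members. Conjunction is now a trivial case. This is the canonical model method, in the filter form familiar from strictly positive modal logic [2, 7]. Section 7 says what is borrowed.

### 1.2 Finitely many actions

The theorem is stated in [5] for any non-empty set $\Sigma$ of actions. For infinite $\Sigma$ we prove it as stated. For finite $\Sigma$ it is false, because $!\Sigma$ is then a valid formula that the rules cannot derive. We show that adding the axiom $\top\vdash{!}\Sigma$ gives completeness, by the same proof. Even without this axiom, every valid entailment whose conclusion does not contain $!\Sigma$ is derivable.

### 1.3 Outline

Sections 2 and 3 fix the definitions. Section 4 contains the whole proof of soundness and completeness, and a reader who wants only that can stop there. Section 5 deduces compactness. Section 6 treats elementary equivalence, the decision procedure and incompatibility semantics. Sections 7 and 8 discuss earlier work and remaining questions. No result of [5] is assumed.

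## 2 Mathematical preliminaries

**Transition systems.** Fix a non-empty set $\Sigma$ of *actions*, of any cardinality. The letter $a$ denotes an action, and $A,B$ denote finite sets of actions. A *labelled transition system* consists of a set $S$ of states and a binary relation $\xrightarrow{a}$ on $S$ for each action $a$. It is *deterministic* if each state has at most one $a$-successor for each $a$.

**Intersections.** The intersection of an empty family of sets of actions is $\Sigma$.

## 3 Cathoristic logic

The definitions in this section are those of [5].

### 3.1 Syntax

**Definition 1.** *Formulae* are generated by

$$\phi\ ::=\ \top\ \mid\ \phi\land\phi\ \mid\ \langle a\rangle\phi\ \mid\ {!}A.$$

We write $\bot$ for $!\emptyset\land\langle a_0\rangle\top$, where $a_0$ is a fixed action.

### 3.2 Semantics

**Definition 2.** A *cathoristic transition system* $\mathcal L=(S,\to,\lambda)$ is a deterministic labelled transition system with a label $\lambda(s)\subseteq\Sigma$ on each state, satisfying two conditions.

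- *Admissibility:* if $s\xrightarrow{a}t$, then $a\in\lambda(s)$.
- *Well-sizedness:* each $\lambda(s)$ is finite or equal to $\Sigma$.

A *model* is a pair $(\mathcal L,s)$ with $s\in S$. We write just $s$ when $\mathcal L$ is understood.

**Definition 3.** *Satisfaction* is given by

$$
\begin{array}{lcl}
s\models\top&&\text{always,}\\
s\models\phi\land\psi&\text{iff}&s\models\phi\text{ and }s\models\psi,\\
s\models\langle a\rangle\phi&\text{iff}&t\models\phi\text{ for some }t\text{ with }s\xrightarrow{a}t,\\
s\models{!}A&\text{iff}&\lambda(s)\subseteq A.
\end{array}
$$

We write $\phi\models\psi$ if every model of $\phi$ satisfies $\psi$.

## 4 Inference rules

Figure 1 lists the thirteen rules of [5], followed by the axiom [All]. This axiom is present only when $\Sigma$ is finite, since otherwise $!\Sigma$ is not a formula. We write $\phi\vdash\psi$ when this judgement is derivable.

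| Rule | Premises and side conditions | Conclusion |
|---|---|---|
| Id | | $\phi\vdash\phi$ |
| ⊤-Right | | $\phi\vdash\top$ |
| ⊥-Left | | $\bot\vdash\phi$ |
| Trans | $\phi\vdash\psi$ and $\psi\vdash\xi$ | $\phi\vdash\xi$ |
| ∧-Left 1 | $\phi\vdash\psi$ | $\phi\land\xi\vdash\psi$ |
| ∧-Left 2 | $\phi\vdash\psi$ | $\xi\land\phi\vdash\psi$ |
| ∧-Right | $\phi\vdash\psi$ and $\phi\vdash\xi$ | $\phi\vdash\psi\land\xi$ |
| ⊥-Right 1 | $a\notin A$ | $!A\land\langle a\rangle\phi\vdash\bot$ |
| ⊥-Right 2 | | $\langle a\rangle\bot\vdash\bot$ |
| !-Right 1 | $\phi\vdash{!}A$ and $A\subseteq B$ | $\phi\vdash{!}B$ |
| !-Right 2 | $\phi\vdash{!}A$ and $\phi\vdash{!}B$ | $\phi\vdash{!}(A\cap B)$ |
| Normal | $\phi\vdash\psi$ | $\langle a\rangle\phi\vdash\langle a\rangle\psi$ |
| Det | $\phi\vdash\langle a\rangle\psi\land\langle a\rangle\xi$ | $\phi\vdash\langle a\rangle(\psi\land\xi)$ |
| All | $\Sigma$ finite | $\top\vdash{!}\Sigma$ |

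*Figure 1. The original rules, and one axiom for finite $\Sigma$.*

### 4.1 Example inferences

We shall use the following judgements.

$$\phi\land\psi\vdash\phi\qquad\text{and}\qquad\phi\land\psi\vdash\psi\tag{1}$$

$$\langle a\rangle\phi\land\langle a\rangle\psi\vdash\langle a\rangle(\phi\land\psi)\tag{2}$$

$${!}A\vdash{!}B\quad\text{if }A\subseteq B\tag{3}$$

$${!}A\land{!}B\vdash{!}(A\cap B)\tag{4}$$

The first three come from [Id] by [∧-Left], [Det] and [!-Right 1] respectively. The fourth comes from (1) by [!-Right 2].

### 4.2 Filters

**Definition 4.** A *filter* is a non-empty set $F$ of formulae such that

- if $\phi\in F$ and $\phi\vdash\psi$, then $\psi\in F$;
- if $\phi,\psi\in F$, then $\phi\land\psi\in F$;
- $\bot\notin F$.

By [⊤-Right], every filter contains $\top$.

**Definition 5.** For a filter $F$, put

$$F_a=\{\phi\mid\langle a\rangle\phi\in F\},\qquad\qquad\lambda(F)=\bigcap\{A\mid{!}A\in F\}.$$

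The *canonical system* $\mathcal C$ has the filters as its states and $\lambda$ as its labelling. For filters $F$ and $G$, it has a transition $F\xrightarrow{a}G$ exactly when $G=F_a$.

### 4.3 Soundness and completeness

**Theorem 1.** *For the rules of Figure 1, which include [All] when $\Sigma$ is finite,*

$$\phi\vdash\psi\quad\text{iff}\quad\phi\models\psi.$$

For soundness, we check that each rule preserves validity. By admissibility, $!A\land\langle a\rangle\phi$ has no model when $a\notin A$. In particular $\bot$ has none, and hence neither has $\langle a\rangle\bot$. This covers the three rules for $\bot$. The two rules for $!$, and [All], are elementary facts about set inclusion. [Normal] follows by applying its premise at the successor state. [Det] holds because two $a$-successors of a state coincide. The other rules are immediate from the clauses for $\top$ and $\land$ and the definition of entailment.

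Completeness rests on two lemmas, proved in Section 4.4.

**Lemma 1.** *The following hold, where $F$ is any filter.*

- *(a) Each $F_a$ is empty or a filter.*
- *(b) If $\lambda(F)$ is finite, then $!\lambda(F)\in F$. Otherwise $\lambda(F)=\Sigma$.*
- *(c) $\mathcal C$ is a cathoristic transition system.*

**Lemma 2.** *For every filter $F$ and formula $\phi$, we have $(\mathcal C,F)\models\phi$ iff $\phi\in F$.*

Suppose now that $\phi\nvdash\psi$, and let $F=\{\xi\mid\phi\vdash\xi\}$. This set contains $\phi$ by [Id], and has the two closure properties by [Trans] and [∧-Right]. It omits $\psi$, so by [⊥-Left] it omits $\bot$. Thus $F$ is a filter. By Lemma 2, the model $(\mathcal C,F)$ satisfies $\phi$ but not $\psi$. This proves completeness. ∎

### 4.4 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.*

(a) The set $F_a$ is closed under $\vdash$ by [Normal], is closed under $\land$ by (2), and omits $\bot$ by [⊥-Right 2].

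(b) If $F$ has no member of the form $!A$, then $\lambda(F)=\Sigma$, and $\Sigma$ is infinite because of [All]. Otherwise choose $!A\in F$ with $|A|$ least. For any $!B\in F$ we have $!(A\cap B)\in F$ by (4), so minimality gives $A\subseteq B$. Hence $\lambda(F)=A$.

(c) The system is deterministic by definition and well-sized by (b). Suppose $F\xrightarrow{a}G$. Then $\top\in G=F_a$, so $\langle a\rangle\top\in F$. If some $!A\in F$ had $a\notin A$, then [⊥-Right 1] would put $\bot$ in $F$. Hence $a\in\lambda(F)$. ∎

*Proof of Lemma 2.* We use induction on $\phi$, for all filters at once.

**Case $\top$.** Both sides hold.

**Case $\psi\land\xi$.** By (1) and closure under $\land$, the conjunction lies in $F$ iff both conjuncts do. Apply the induction hypothesis.

**Case $\langle a\rangle\psi$.** If $\langle a\rangle\psi\in F$, then $\psi\in F_a$, so $F_a$ is a filter by Lemma 1(a). Thus $F\xrightarrow{a}F_a$, and $F_a\models\psi$ by induction. Conversely, if $F\xrightarrow{a}G$ and $G\models\psi$, then by induction $\psi\in G=F_a$. This says $\langle a\rangle\psi\in F$.

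**Case $!A$.** If $!A\in F$, then $\lambda(F)\subseteq A$ by definition. Conversely, if $\lambda(F)\subseteq A$, then $\lambda(F)$ is finite. So $!\lambda(F)\in F$ by Lemma 1(b), and $!A\in F$ by (3). ∎

### 4.5 The role of [All]

The proof of Theorem 1 is finished. The next result explains why its finite case has to differ from the statement in [5].

**Proposition 1.** *Let $\Sigma$ be finite, and write $\vdash_0$ for derivability without [All].*

- *(a) $\top\models{!}\Sigma$, but $\top\nvdash_0{!}\Sigma$.*
- *(b) If $\phi\models\psi$ and $!\Sigma$ is not a subformula of $\psi$, then $\phi\vdash_0\psi$.*

*Proof.* (a) Every label is a subset of $\Sigma$, so $!\Sigma$ is valid. A derivation without [All] is also a derivation over any larger set of actions $\Sigma'\supsetneq\Sigma$, and is therefore sound over $\Sigma'$. But there $!\Sigma$ fails at a state labelled $\Sigma'$.

(b) Repeat the construction with $\vdash_0$. The only use of [All] was in Lemma 1(b), for a filter with no member of the form $!A$. Such a filter still has label $\Sigma$, so it satisfies $!A$ only when $A=\Sigma$. Hence $\mathcal C$ remains a cathoristic transition system, and the only step of Lemma 2 that is lost is the one from $F\models{!}\Sigma$ to $!\Sigma\in F$.

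Each direction of that induction calls only on the same direction. So membership still implies truth for $\phi$, and truth still implies membership for $\psi$. These are the two implications used in Section 4.3. ∎

## 5 Compactness

A filter need not be generated by one formula, so Lemma 2 also gives compactness.

**Theorem 2.** *A set $\Gamma$ of formulae has a model iff each of its finite subsets has one.*

*Proof.* Suppose each finite subset has a model. Let $F$ consist of those $\xi$ with $\gamma\models\xi$ for some finite conjunction $\gamma$ of members of $\Gamma\cup\{\top\}$. Then $F$ contains $\Gamma\cup\{\top\}$ and is closed under $\land$. It is closed under $\vdash$ by soundness, and it omits $\bot$ because each $\gamma$ has a model. So $F$ is a filter, and $(\mathcal C,F)$ satisfies $\Gamma$ by Lemma 2. The converse is trivial. ∎

## 6 Semantics and decision procedure

Three other principal results of [5], its Theorems 1, 3 and 4, can also be proved without merging or characteristic formulae. This section does not use the rules, and holds for every non-empty $\Sigma$.

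### 6.1 Elementary equivalence

**Definition 6.** A *simulation* from $\mathcal L$ to $\mathcal L'$ is a relation $R$ between their states such that, whenever $sRs'$,

- $\lambda'(s')\subseteq\lambda(s)$;
- if $s\xrightarrow{a}t$, then $s'\xrightarrow{a}t'$ for some $t'$ with $tRt'$.

We write $\mathsf{Th}(s)$ for the set of formulae true at $s$.

**Theorem 3.** *$\mathsf{Th}(s)\subseteq\mathsf{Th}(s')$ iff some simulation relates $s$ to $s'$. Hence two models satisfy the same formulae iff each simulates the other.*

*Proof.* Simulations preserve truth, by induction on formulae: their first clause handles $!A$, and their second handles $\langle a\rangle\phi$.

For the converse we show that inclusion of theories is itself a simulation. Let $\mathsf{Th}(s)\subseteq\mathsf{Th}(s')$. Either $\lambda(s)=\Sigma$, or $!\lambda(s)$ is a formula true at $s$ and hence at $s'$. In both cases $\lambda'(s')\subseteq\lambda(s)$. If $s\xrightarrow{a}t$, then $s'\models\langle a\rangle\top$, so $s'$ has a unique $a$-successor $t'$. Whenever $t\models\phi$, both $s$ and $s'$ satisfy $\langle a\rangle\phi$, so $t'\models\phi$. ∎

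### 6.2 Deciding entailment

A simplest model can be read directly from a formula.

**Definition 7.** The *address* of an occurrence of a subformula in $\phi$ is the word of actions on the modalities enclosing it, outermost first. The finite tree $\mathcal T_\phi$ has these addresses as states, with the empty word $\varepsilon$ as root. It has a transition $w\xrightarrow{a}wa$ whenever $wa$ is an address, and labels

$$\lambda_\phi(w)=\bigcap\{A\mid{!}A\text{ occurs at address }w\}.$$

This tree is deterministic and well-sized, but it may fail to be admissible.

**Theorem 4.** *The formula $\phi$ has a model iff $\mathcal T_\phi$ is admissible. In that case, for every $\psi$, we have $\phi\models\psi$ iff $(\mathcal T_\phi,\varepsilon)\models\psi$.*

*Proof.* Let $(\mathcal L,s)\models\phi$. By determinism, a word $w$ leads from $s$ to at most one state, written $s_w$. Induction downwards through $\phi$ shows that, for each occurrence at address $w$, the state $s_w$ exists and satisfies that occurrence. In particular $\lambda(s_w)\subseteq\lambda_\phi(w)$. If $wa$ is an address, then $s_w\xrightarrow{a}s_{wa}$, so $a\in\lambda(s_w)\subseteq\lambda_\phi(w)$. Thus $\mathcal T_\phi$ is admissible, and the pairs $(w,s_w)$ form a simulation. By Theorem 3, whatever holds at $\varepsilon$ holds in every model of $\phi$.

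Conversely, let $\mathcal T_\phi$ be admissible. By induction on subformulae, each occurrence is true at its own address. So $\varepsilon$ satisfies $\phi$, and hence everything that $\phi$ entails. ∎

To decide $\phi\models\psi$, build $\mathcal T_\phi$ and accept iff it is inadmissible or its root satisfies $\psi$.

For the running time, let $n$ be the combined length of the formulae, with each set $A$ listed without repetition. Store the children and the label of each state in dictionaries, leaving a label implicit until a tantum restricts it.

- Building the tree takes $O(1)$ dictionary operations per modality and $O(1+|A|)$ per tantum $!A$.
- Checking admissibility takes one lookup per transition.
- By determinism, evaluating $\psi$ visits each occurrence at most once. To test $\lambda_\phi(w)\subseteq A$, count the members of $A$ in the label and compare with the label's size.

This makes $O(n)$ dictionary operations. If actions can be compared in constant time, lists give the $O(n^2)$ bound of [5]. Balanced search trees over a linear order on the actions give $O(n\log n)$.

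### 6.3 Incompatibility semantics

Let $\mathcal I(\phi)$ be the set of formulae $\xi$ such that $\phi\land\xi$ has no model. Brandom's condition [3] asks that these sets determine entailment.

**Theorem 5.** *$\phi\models\psi$ iff $\mathcal I(\psi)\subseteq\mathcal I(\phi)$.*

*Proof.* If $\phi\models\psi$, any model of $\phi\land\xi$ is a model of $\psi\land\xi$, which gives the inclusion.

Suppose instead that $\phi\not\models\psi$. By Theorem 4, $\mathcal T_\phi$ is admissible and its root satisfies $\phi$ but not $\psi$. Call a cathoristic transition system a *refinement* if it arises from $\mathcal T_\phi$ by adding states or transitions, or shrinking labels. The identity on the old states is a simulation, so refinement preserves truth.

We claim that if $\chi$ fails at a state $w$ of $\mathcal T_\phi$, then some $\xi\in\mathcal I(\chi)$ holds at $w$ in some refinement. The proof is by induction on $\chi$, which cannot be $\top$.

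**Case $\chi_1\land\chi_2$.** Apply the induction hypothesis to a failing conjunct.

**Case $!A$.** Choose $a\in\lambda_\phi(w)\setminus A$. If $w$ has no $a$-successor, add one labelled $\Sigma$. Take $\xi=\langle a\rangle\top$.

**Case $\langle a\rangle\chi'$, where $w$ has no $a$-successor.** Shrink the label of $w$ to the finite set $B$ of actions on its outgoing transitions. Since $a\notin B$, we can take $\xi={!}B$.

**Case $\langle a\rangle\chi'$, where $w\xrightarrow{a}wa$.** Here $\chi'$ fails at $wa$, so by induction some $\xi'\in\mathcal I(\chi')$ holds at $wa$ in a refinement. Take $\xi=\langle a\rangle\xi'$, which is incompatible with $\chi$ by determinism.

Applying the claim to $\psi$ at the root gives $\xi\in\mathcal I(\psi)$ and a model of $\phi\land\xi$. So $\xi\notin\mathcal I(\phi)$. ∎

## 7 Related work

### 7.1 Evans and Berger's proof

The logic, the thirteen rules and the statements of Theorems 1–5 are due to Evans and Berger [5], apart from the correction for finite $\Sigma$.

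Their completeness proof uses a map $\mathsf{simpl}$ from formulae to tree models, extended with a bottom element, and a map $\mathsf{char}$ in the other direction. On conjunctions, $\mathsf{simpl}$ computes a meet $\sqcap$ by recursively identifying states. They then establish the following (Lemmas 2, 8, 9 and 10 of [5]).

- $\mathsf{simpl}(\phi)\models\phi$.
- If $\mathfrak M\models\phi$, then $\mathsf{char}(\mathfrak M)\vdash\phi$.
- $\phi\vdash\mathsf{char}(\mathsf{simpl}(\phi))$.
- $\mathsf{char}(\mathfrak M)\land\mathsf{char}(\mathfrak M')\vdash\mathsf{char}(\mathfrak M\sqcap\mathfrak M')$.

The last of these requires finding a clash along a path when the trees are inconsistent, and decomposing the merged tree into paths when they are consistent.

Section 4 uses neither map, no order on models and no paths. Its modal steps each concern a single transition. The same construction also replaces the translation into two-sorted first-order logic by which [5] obtains compactness.

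### 7.2 Strictly positive modal logic

Canonical models and truth lemmas are standard [2, Chapter 4]. The rules for $\top$ and $\land$, with [Id], [Trans] and [Normal], amount to the basic strictly positive calculus described by Beklemishev [1].

The closest work in method is that of Kikot, Kurucz, Tanaka, Wolter and Zakharyaschev [7, Section 4.1]. They prove completeness theorems by representing semilattices with operators, using filters among other means, and [Det] corresponds to their functionality axiom. We claim no novelty for filters or for this treatment of deterministic modalities. The set $F_a$ is also an analogue of Brzozowski's derivative of a language [4].

Those logics have no tantum. Treating each $!A$ as a propositional variable does not suffice, since an arbitrary valuation need not come from an admissible, well-sized labelling. The step particular to cathoristic logic is Lemma 1(b) and (c): a filter that contains any tantum contains a strongest one, and this serves as its label. The remaining case, a filter with no tantum, is what exposes the missing axiom.

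### 7.3 Feature logics and process theory

Deterministic labelled graphs also serve as feature structures in linguistics, where complete calculi were given by Rounds and Kasper [9] and by Moshier [8]. Naming states by paths, as in Definition 7, is customary in that field. The arity constraints of Smolka and Treinen [10] resemble the tantum, but fix the set of outgoing features exactly. Theorem 3 is the deterministic, one-directional form of the argument of Hennessy and Milner [6].

## 8 Open problems

Evans and Berger also define a quantified cathoristic logic, without giving rules for it. Our proof does not cover that extension. A filter containing an existential formula need not contain any instance of it, so the canonical system would need witnesses that persist from $F$ to each $F_a$. We leave open whether a calculus for the quantified logic admits a comparably short completeness proof.
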